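# Ruling out illusory polarized fixed points of two-group modularity message-passing, up to β\* at large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Moore proposed to call community structure significant when belief propagation (BP) for the modularity reaches a nontrivial fixed point at an inverse temperature $\beta^*$. This test is sound only if noise cannot create such fixed points. We classify *all* fixed points of two-group BP on sparse block models with equal expected degrees and large constant average degree $c$. We take $\tanh(\beta/2)=\kappa/\sqrt c$ for any fixed $\kappa\le1$, where $\kappa=1$ is $\beta^*$. Up to an error that vanishes as $c\to\infty$, every fixed point obeys the replica-symmetric cavity equations, so every appreciably polarized one is correlated with the true groups. For two symmetric groups there is, up to the same error and a swap of labels, at most one such fixed point, and we compute its accuracy. On random regular graphs of large degree with $\kappa<1$, the factorized point is exactly the only fixed point. The main step shows that the Thouless–Anderson–Palmer (TAP) equations of the Sherrington–Kirkpatrick model have an asymptotically unique solution, in any bounded field, at and above the zero-field critical temperature.

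*Significance:* A message-passing algorithm can stop at any of its fixed points, including metastable ones that the Gibbs distribution ignores. Results about equilibrium therefore do not tell us whether to trust its output. At large degree and up to $\beta^*$, we show that two-group BP has no appreciably polarized fixed points that merely fit noise. The guarantee holds for every initialization, update order and damping rule.

---

Random graphs have partitions of high modularity, so a high score is no evidence of communities. Zhang and Moore [1] proposed a different kind of evidence. They run BP for the Gibbs distribution of the modularity at

$$\beta^*=\log\frac{\sqrt c+1}{\sqrt c-1}$$

(for two groups), and declare the structure significant if BP settles on a non-factorized fixed point, the *retrieval state*. They support this with experiments and with a stability analysis of the factorized point.

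Linear stability says nothing about fixed points far from the factorized one. Nor would a formula for the free energy settle the matter, since a fixed point may carry exponentially little Gibbs weight. Spin glasses are expected to have exponentially many fixed points at low temperature [2], and a run of BP could stop at any stable one. The test needs a theorem about the entire solution set of the BP equations.

We prove such a theorem at large degree. There BP reduces to the TAP equations [3], and we bound the expected volume of their approximate solutions. The exponent is a competition between the entropy cost of non-Gaussian cavity fields and the square of their error in Gaussian integration by parts. Our main new tool is a one-dimensional inequality showing that the cost wins up to and including $\beta^*$. It needs only that $\tanh$ is bounded, increasing and 1-Lipschitz.

## I. Results

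For vectors in $\mathbb R^n$ we use averages:

$$\langle u,v\rangle=\tfrac1n\sum_i u_iv_i,\qquad \|u\|^2=\langle u,u\rangle,\qquad \|u\|_1=\tfrac1n\sum_i|u_i|,\qquad \bar u=\tfrac1n\sum_i u_i .$$

Distances between probability laws are in the bounded-Lipschitz metric, and $G$ denotes a standard Gaussian. "With high probability" (whp) refers to $n\to\infty$ with $c$ fixed.

Let the graph have edge set $\mathcal E$, adjacency matrix $A$ and degrees $d_i$. Write the messages and marginals of [1] as $\psi^{i\to j}_\pm\propto e^{\pm x_{i\to j}}$ and $\psi^i_\pm\propto e^{\pm z_i}$. Put

$$\theta=\tanh(\beta/2),\qquad m_i=\tanh z_i,\qquad u_{j\to i}=\operatorname{artanh}(\theta\tanh x_{j\to i}).$$

The fixed point equations are

$$z_i=\sum_{j\in\partial i}u_{j\to i}-\frac{\beta d_i}{2}\,\frac{\sum_jd_jm_j}{2|\mathcal E|},\qquad x_{i\to j}=z_i-u_{j\to i}. \tag{1}$$

The factorized point is $x=z=0$, and the retrieval partition is $\operatorname{sign}z$. We call $\|m\|^2$ the *polarization*. Throughout, $\theta=\kappa/\sqrt c$ with $\kappa>0$ fixed, so that $\kappa=1$ means $\beta=\beta^*$.

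### A. Results on graphs without communities

**Theorem 1.**

(a) *Let $\kappa\le1$ and $\delta>0$. For all sufficiently large $c$, whp every fixed point of (1) on the Erdős–Rényi graph $G(n,c/n)$ has polarization at most $\delta$.*

(b) *Let $\kappa<1$. For all sufficiently large $c$, whp the factorized point is the only fixed point of (1) on the random $c$-regular graph.*

### B. Results on the stochastic block model

Let node $i$ belong to group $\tau_i\in\{1,\dots,k\}$, where the groups contain fractions $p_a+o(1)$ of the nodes and $p_a>0$. Join each pair independently with probability

$$\frac{c+\sqrt c\,M_{\tau_i\tau_j}}{n}.$$

Here $M$ is a fixed symmetric matrix with $\sum_bM_{ab}p_b=0$. Let $\lambda$ be the largest eigenvalue of $(M_{ab}p_b)$. The Kesten–Stigum bound for assortative structure is $\lambda=1$. BP still uses two groups, whatever $k$ is.

The cavity method predicts that the fields in group $a$ are distributed as $\zeta_a+\sigma G$, where

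$$\zeta_a=\kappa\sum_bM_{ab}p_b\varphi_b-\kappa^2(1-q)\bar\varphi,\qquad \sigma^2=\kappa^2(q-\bar\varphi^2), \tag{2}$$

$$\varphi_a=\mathbb E\tanh(\zeta_a+\sigma G),\qquad \bar\varphi=\sum_ap_a\varphi_a,\qquad q=\sum_ap_a\mathbb E\tanh^2(\zeta_a+\sigma G).$$

**Theorem 2.** *Fix $p$, $M$, $\kappa\le1$ and $\delta>0$. For all sufficiently large $c$, the following hold whp.*

(a) *For every fixed point of (1), the empirical law of $(\tau_i,z_i)$ is within $\delta$ of the law of $(a,\zeta_a+\sigma G)$, $a\sim p$, for some solution of (2). Every nonzero solution of (2) satisfies*

$$\kappa\sum_{a,b}p_ap_bM_{ab}\varphi_a\varphi_b>\sum_ap_a\varphi_a^2>0. \tag{3}$$

*In particular, there is no nonzero solution if $\kappa\lambda\le1$.*

(b) *If $\kappa\lambda>1$, there is a fixed point with polarization at least $q_0(\kappa,p,M)>0$.*

(c) *Suppose there are two equal groups, $M=\lambda\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$, and $\kappa\lambda>1$. Then (2) has exactly two nonzero solutions, $(\zeta_1,\zeta_2)=\pm(\zeta,-\zeta)$ with $\zeta>0$ and a common $\sigma>0$. Up to swapping the labels, every fixed point with polarization above $\delta$ classifies correctly a fraction of the nodes within $\delta$ of $\Pr(\zeta+\sigma G>0)$. Any two such fixed points satisfy $\min_\pm\|m\pm m'\|\le\delta$.*

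In the model of (c), $\kappa\lambda=1$ is the boundary $\beta_{\rm R}$ computed in [1]. At $\beta=\beta^*$ it is the detectability transition.

The left side of (3), divided by $2\kappa\sqrt c$, is the limiting modularity that a partition drawn from the marginals attains on a fresh sample of the network. So polarized fixed points describe structure that recurs in new data.

Theorems 1(a), 2(a) and 2(c) also cover runs stopped at a tolerance. Their proofs need each equation in (1) only up to an error $1/c$.

### C. Results on the TAP equations

Let $W$ be a symmetric matrix with independent centered Gaussian entries of variance $(1+\delta_{ij})/n$. Given $h,w\in\mathbb R^n$, define for $z\in\mathbb R^n$

$$m=\tanh z,\qquad f=m-w,\qquad b=\kappa^2(1-\|m\|^2),\qquad R(z)=z-h-\kappa Wf+bf .$$

Call $z$ an *$\varepsilon$-solution* if $\|R(z)\|\le\varepsilon$. For $w=0$, $R(z)=0$ is the system of TAP equations at inverse temperature $\kappa$ and field $h$.

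**Theorem 3.** *Fix $0<\kappa\le1$, $L$ and $\delta>0$. There is $\varepsilon>0$ with the following property for all large $n$. Take any deterministic $h,w$ and labels $\xi_i\in\mathbb R^2$ with $\|h\|,\|\xi\|,\max_i|w_i|\le L$. With probability at least $1-e^{-\varepsilon n}$:*

(a) *For every $\varepsilon$-solution, the empirical law of $(\xi_i,z_i-h_i)$ is within $\delta$ of the product of the empirical law of $\xi$ with $N(0,\kappa^2\|f\|^2)$.*

(b) *If $w=0$, any two $\varepsilon$-solutions satisfy $\|z-z'\|\le\delta$.*

The range of $\kappa$ is sharp: part (a) is false for every $\kappa>1$ (Appendix C).

### D. Comparison with earlier work

The standard uniqueness criteria for BP are contraction conditions [4]. On these graphs they require $\theta=O(1/c)$, whereas $\beta^*$ has $\theta=1/\sqrt c$. For the zero-field TAP equations, the bound $\|W\|_{\rm op}\le2+o(1)$ gives uniqueness for $\kappa<1/2$. Bolthausen [5] constructed an approximate TAP solution throughout the de Almeida–Thouless region, but his construction does not exclude others. Global concavity of the TAP free energy already fails for some $\kappa<1$ [6].

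The closest work counts critical points. Bray and Moore [2] derived the annealed number of TAP solutions heuristically. Fan, Mei and Montanari [7] made such a bound rigorous for $\mathbb Z_2$ synchronization, and located the critical points of low free energy when the signal is large. Celentano, Fan and Mei [8] proved local convexity near the Bayes solution for every signal above the threshold. Complete descriptions of the critical points are known for spherical models in the trivial phase, including approximate critical points [9]. See [10, 11] for recent work on trivialization and on TAP complexity. Our first-moment formula (5) is a smoothed form of those in [2, 7]. What is new is Lemma 1, which controls that formula globally, and its consequences.

Other results reach the Kesten–Stigum bound on sparse graphs, but concern the Hessian at the factorized point [12] or the partition function [13]. To our knowledge, neither Theorem 3 nor a classification of all BP fixed points up to this bound was known.

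## II. Discussion

Theorems 1 and 2 justify the proposal of [1] in the following form. Fix a small threshold $\delta$, and report communities when a fixed point at $\beta^*$ has polarization above $\delta$. At large degree this test whp gives no false positive on an Erdős–Rényi graph. On a block model, every fixed point that it accepts is correlated with the true groups, and an acceptable fixed point exists whenever $\lambda>1$ and $\delta<q_0$.

Several things are not proved. We do not show that BP converges. The required degree is not explicit, and small degrees remain open. On Erdős–Rényi graphs, and on regular graphs at $\kappa=1$, we do not exclude non-factorized fixed points of very small polarization. This is why the test above thresholds the polarization, which the retrieval modularity ignores. Finally, the argument does not cover BP with three or more groups.

## III. Methods

### A. A one-dimensional inequality

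Define

$$\Lambda(t)=\begin{cases}t^2/2-(e^{-t}-1+t),&t\ge0,\\ t^2/2-|t|+\log(1+|t|),&t\le0.\end{cases}$$

This function is continuous, and positive for $t\neq0$.

**Lemma 1.** *There is a continuous function $\varrho(t)$ such that every bounded $C^1$ function $g$ with $0\le g'\le1$ satisfies*

$$\mathbb E\exp\Big(t\big(Gg(G)-g'(G)\big)-\varrho(t)\big(g(G)^2-1\big)\Big)\le e^{t^2-\Lambda(t)} .$$

*Proof.* Let $\gamma$ be the standard Gaussian density. For $t\le0$ take $\varrho=t^2/2$. The expectation equals $e^{t^2/2}\int\gamma(x-tg)e^{-tg'}dx$. Since $e^u/(1+u)$ increases for $u\ge0$,

$$e^{-tg'}\le\frac{e^{|t|}}{1+|t|}(1-tg').$$

The claim follows from $\int\gamma(x-tg)(1-tg')\,dx=1$.

For $t>0$ put $a=e^{-t}-1+t>0$ and $\varrho=(t^2+a)/2$. Let $P(x,u)=\gamma(x-tu)e^{-au^2/2}$. Convexity and $0\le g'\le1$ give $e^{-tg'}\le1+(a-t)g'$. So the expectation is at most $e^\varrho I$, where

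$$I=\int P(x,g(x))\big(1+(a-t)g'(x)\big)dx .$$

We compare $g$ with the line $u=x/(1+t)$. Set

$$\Psi(x,u)=(a-t)\int_{x/(1+t)}^uP(x,v)\,dv .$$

This tends to zero as $|x|\to\infty$, uniformly in $u$. Subtracting the total derivative of $\Psi(x,g(x))$ from the integrand gives $I=\int(P-\partial_x\Psi)(x,g(x))\,dx$. Moreover,

$$\partial_u(P-\partial_x\Psi)=\partial_uP-(a-t)\partial_xP=a\big(x-(1+t)u\big)P .$$

For each $x$, the integrand is therefore largest on the line, where it equals $P\cdot(1+a)/(1+t)$. Substituting $v=x/(1+t)$,

$$I\le(1+a)\int\gamma(v)e^{-av^2/2}dv=\sqrt{1+a}\le e^{a/2}.$$

Hence $e^\varrho I\le e^{t^2/2+a}=e^{t^2-\Lambda(t)}$. ∎

### B. The volume around an approximate solution

We need a determinant estimate that holds simultaneously at every possible solution. For a diagonal matrix $D$ with entries in $[0,1]$ and mean entry $\bar D$, put

$$V_t=t^2\bar D\,I-tW,\qquad H=I+D^{1/2}V_tD^{1/2}.$$

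**Lemma 2.** *Fix $0<\eta<1$ and $0<t\le1-\eta$. Let $\tilde H$ be obtained from $H$ by raising all eigenvalues below $\eta^2/2$ to that value. There is an absolute constant $a_0>0$ such that, for large $n$, with probability at least $1-e^{-a_0n}$ we have $\|W\|_{\rm op}\le3$ and, for all $D$,*

$$\tfrac1n\log\det\tilde H\le\tfrac12t^2\bar D^2+\eta,\qquad \tfrac1n\operatorname{tr}\tilde H^{-2}\le2/\eta,\qquad \tfrac1n\operatorname{tr}(\tilde H-H)^2\le\eta^5 .$$

The proof is in Appendix A. Let $\gamma_s$ be the density of $N(0,s^2I)$ on $\mathbb R^n$, and define the random measure

$$\mathcal N(U)=\int_U\mathbf 1\{\|R(z)\|\le3s\}\;\gamma_s(R(z))\;e^{nb(z)^2/2\kappa^2}\,dz .$$

**Lemma 3.** *Given $\omega>0$, for all sufficiently small $s$ and then all large $n$, the following holds with probability at least $1-e^{-a_0n}$. Every $s^2$-solution $z_0$ satisfies*

$$\mathcal N\{z:\|z-z_0\|\le\omega\}\ge e^{-\omega n}. \tag{4}$$

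*Proof.* Constants $C$ depend only on $\kappa$ and $L$. Take $\eta$ small, set $t=(1-\eta)\kappa$, and work on the event of Lemma 2. Let $D=\operatorname{diag}(\operatorname{sech}^2z_{0,i})$, so that $b(z_0)=\kappa^2\bar D$. Apart from a rank-one term, the Jacobian of $R$ at $z_0$ is $I+V_\kappa D$. We use the approximate inverse

$$K=I-V_tD^{1/2}\tilde H^{-1}D^{1/2}.$$

It satisfies $\|K\|_{\rm op}\le C\eta^{-2}$ and $\|K\|_F^2\le Cn/\eta$. Let $E=\tilde H-H\succeq0$. Sylvester's identity gives

$$\det K=\frac{\det(I+E)}{\det\tilde H}\ge e^{-n(b(z_0)^2/2\kappa^2+\eta)} .$$

Direct multiplication gives

$$(I+V_\kappa D)K-I=V_tD^{1/2}E\tilde H^{-1}D^{1/2}+(V_\kappa-V_t)DK ,$$

and the squared Frobenius norm of this matrix is at most $C\eta n$.

Put $z=z_0+\Delta$ with $\Delta=sK\mathbf G$, where $\mathbf G$ is a standard Gaussian vector. The Taylor remainders of the $f_i$ are $O(\Delta_i^2)$, and $\mathbb E\Delta_i^4\le Cs^4\eta^{-8}$. The linear part of $b(z)-b(z_0)$ has variance $O(1/n)$, and the rest is $O(\|\Delta\|^2)$. Therefore

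$$\mathbb E\|R(z)/s-\mathbf G\|^2\le C\eta+Cs^2\eta^{-8}+o(1).$$

For small $s$, with probability at least $1/2$ we thus have $\|\mathbf G\|\le2$ and $\|R(z)/s-\mathbf G\|\le C\sqrt\eta\le1$. On this event $\|R(z)\|\le3s$, and both $\|\Delta\|$ and $|b(z)-b(z_0)|$ are $O(s\eta^{-2})$. Finally,

$$\gamma_s(R(z))\,dz=\det K\cdot e^{n(\|\mathbf G\|^2-\|R(z)/s\|^2)/2}\,\gamma_1(\mathbf G)\,d\mathbf G .$$

Integrating over the event gives (4), if first $\eta$ and then $s$ is small enough. ∎

### C. All approximate solutions are Gaussian

We prove Theorem 3(a). Constants may now depend on $\kappa,L,\delta$, but not on $\omega$ or $s$. Take $s\le\omega$ and write $y=z-h$.

When $\|W\|_{\rm op}\le3$, an $\varepsilon$-solution has $\|y\|\le4\|f\|+\varepsilon$. The conclusion is then immediate if $\|f\|\le\delta/10$. All other solutions, together with their $\omega$-neighborhoods, lie in

$$\mathcal Z=\{z:\|y\|\le C,\ \|f\|\ge\delta/20\}.$$

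Fix $z\in\mathcal Z$ and put $\sigma=\kappa\|f\|$. The vector $\kappa Wf$ is Gaussian, with variance $2\sigma^2$ along $f$ and $\sigma^2$ in the orthogonal directions. Convolving with $\gamma_s$ adds $s^2$ to each variance. With $v=y+bf$,

$$\mathbb E\gamma_s(R(z))\le e^{O(s^2)n}(2\pi\sigma^2)^{-n/2}\exp\left[-\frac n{2\sigma^2}\left(\|v\|^2-\frac{\langle v,f\rangle^2}{2\|f\|^2}\right)\right].$$

Expanding $v$ gives

$$\mathbb E\,\mathcal N(dz)\le e^{O(s^2)n}\,\gamma_\sigma(y)\,e^{nS^2/4}\,dy,\qquad S=\frac1\kappa\left(\frac{\langle y,f\rangle}{\|f\|^2}-b\right). \tag{5}$$

Both $\|f\|$ and $S$ are bounded on $\mathcal Z$. Divide $\mathcal Z$ into $O(\omega^{-2})$ cells, on each of which $\|f\|=r+O(\omega)$ and $S=2t+O(\omega)$ for some constants $r,t$. On a cell set

$$x_i=\frac{y_i}{\kappa r},\qquad g_i(x)=\frac{\tanh(h_i+\kappa rx)-w_i}{r}.$$

Then $0\le g_i'\le\kappa\le1$. The average of $g_i(x_i)^2$ is $1+O(\omega)$, and the average of $x_ig_i(x_i)-g_i'(x_i)$ is $2t+O(\omega)$. Hence, on the cell,

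$$\frac{nS^2}4=\sum_i\Big[t(x_ig_i-g_i')-\varrho(t)(g_i^2-1)-t^2\Big]+O(\omega)n .$$

Replacing $\sigma$ by $\kappa r$ in (5) costs a factor $e^{O(\omega)n}$. The integrand is now a product over $i$. Extending the integral to $\mathbb R^n$ and applying Lemma 1 to each factor gives

$$\mathbb E\,\mathcal N(\text{cell})\le e^{-n\Lambda(t)+O(\omega)n},\qquad\text{and hence}\qquad \mathbb E\,\mathcal N(\mathcal Z)\le e^{O(\omega)n}. \tag{6}$$

Let $U\subset\mathcal Z$ be the set where the distance in Theorem 3(a) exceeds $\delta/2$. Cells with $|t|\ge\delta/10$ contribute exponentially little to $\mathbb E\mathcal N(U)$, by (6).

On the other cells, $e^{nS^2/4}\le e^{n\delta^2/100+O(\omega)n}$. If the $y_i$ are independent $N(0,\kappa^2r^2)$ variables, the expected distance of the empirical law of $(\xi_i,y_i)$ from the product law tends to zero. This convergence is uniform, because the labels have bounded second moment. By the bounded differences inequality, the distance exceeds $\delta/3$ with probability at most $e^{-n\delta^2/32}$.

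Thus $\mathbb E\mathcal N(U)\le e^{-a_1n+O(\omega)n}$, with $a_1>0$ independent of $\omega$. An $s^2$-solution violating (a) would have its $\omega$-neighborhood inside $U$, forcing $\mathcal N(U)\ge e^{-\omega n}$ by (4). For small $\omega$, Markov's inequality makes this exponentially unlikely. ∎

### D. Any two solutions are close

We prove Theorem 3(b). Primes refer to the second solution. Since $\|z-z'\|\le C\|m-m'\|+2\varepsilon$, it suffices to prove $\|m-m'\|\le\delta$ for arbitrary $\delta$. We may assume $\|m\|\ge\delta/2$. Decompose $m'=\rho m+f$ with $\langle f,m\rangle=0$.

*A deterministic claim.* Suppose that $\|h\|,\|y\|,\|y'\|$ and a scalar $\alpha$ are bounded by a constant, and that $\|m\|\ge\delta/4$. Suppose also that the following hold within a sufficiently small error $\delta_1$:

1. The empirical law of $(h,\,y,\,y'-\rho y-\alpha m)$ is that of $(h,\,\kappa\|m\|G,\,\kappa\|f\|G')$, with $h,G,G'$ independent.
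2. $\langle m,y'+b'm'\rangle=\langle m',y+bm\rangle$.

Then $\|m-m'\|\le\delta/2$.

If not, let $\delta_1\to0$ and pass to a weak limit of the empirical laws. Bounded second moments ensure that both statements hold exactly in the limit. Put $q=\mathbb Em^2>0$ and $\chi=\mathbb E(1-m^2)(1-m'^2)\le1-q$. Gaussian integration by parts gives

$$\mathbb E\,my'=\rho bq+\alpha q,\qquad \mathbb E\,m'y=\rho b'q+\alpha\kappa^2q\chi .$$

Since $\mathbb Emm'=\rho q$, statement 2 becomes $\alpha q(1-\kappa^2\chi)=0$. So $\alpha=0$, and

$$\mathbb E(y-y')^2=\kappa^2\big((1-\rho)^2q+\mathbb Ef^2\big)=\kappa^2\,\mathbb E(m-m')^2 .$$

But $|m-m'|<|y-y'|$ whenever $y\ne y'$. Hence $m=m'$ almost surely, a contradiction.

*Verifying the hypotheses.* Fix a deterministic $z\in\mathcal Z$, and let $P$ be the projection orthogonal to $m$. With an independent copy $W'$ of $W$, put

$$\tilde W=PWP+W'-PW'P .$$

This matrix has the law of $W$. It is independent of $Wm$, and hence of $R(z)$.

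Apply part (a) to $\tilde W$, with accuracy $\delta_1/3$, field $h+\rho y+\alpha m$, shift $w=\rho m$, and labels $(h_i,y_i)$. Let $\varepsilon_1$ be the resulting constant. Do this for all $(\rho,\alpha)$ in a bounded grid whose mesh is small compared with $\varepsilon_1$ and $\delta_1$. Call $z$ *exceptional* if one of these applications fails or if $\|\tilde W\|_{\rm op}>3$.

A given $z$ is exceptional with probability at most $e^{-a_2n}$, where $a_2>0$ does not depend on $\omega$ or $s$. By independence and (6), the exceptional points of $\mathcal Z$ have expected $\mathcal N$-measure at most $e^{-a_2n+O(\omega)n}$. Take $\omega$ small and use (4). Except with exponentially small probability, every $s^2$-solution with $\|m\|\ge\delta/2$ is then within $\omega$ of a non-exceptional $3s$-solution $z$.

Let $z'$ be any other $s^2$-solution, and decompose $m'$ relative to this $z$. We have $\kappa Wm=y+bm+O(s)$, and $Wf-\tilde Wf$ is a bounded multiple of $m$. So for some bounded $\alpha$,

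$$z'=h+\rho y+\alpha m+\kappa\tilde Wf-b'f+O(s).$$

Round $(\rho,\alpha)$ to the grid and use that $z$ is not exceptional. Together with part (a) for $z$ itself, with labels $h_i$, this gives statement 1. Statement 2 holds up to $O(s)$ because $W$ is symmetric. The claim now finishes the proof. ∎

### E. From belief propagation to the TAP equations

Let $B=A-dd^T/2|\mathcal E|$ be the modularity matrix. For a matrix $Y$, define

$$\|Y\|_\square=\max_{u\in[-1,1]^n}\|Yu\|_1,\qquad \operatorname{Res}_Y(z)=\|z+bm-\kappa Ym\|_1 .$$

**Lemma 4.** *Suppose $\|B\|_\square=O(\sqrt c)$ and $\|d-c\mathbf 1\|_1=O(\sqrt c)$. Then every fixed point of (1) has $\operatorname{Res}_{B/\sqrt c}(z)=O(c^{-1/2})$ and $\|z\|_1=O(1)$.*

*Proof.* On an edge $ij$ put $t_i=\tanh x_{i\to j}$ and $t_j=\tanh x_{j\to i}$. Equation (1) gives

$$t_j=\frac{m_j-\theta t_i}{1-\theta m_jt_i},$$

and likewise with $i$ and $j$ exchanged. For $\theta\le1/4$ this implies $|t_i|+|t_j|\le2(|m_i|+|m_j|)$. Expanding, and using $\beta/2=\theta+O(\theta^3)$,

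$$u_{j\to i}=\tfrac\beta2m_j-\theta^2m_i(1-m_j^2)+O\big(\theta^3(|m_i|+|m_j|)\big). \tag{7}$$

Summing over neighbors,

$$z_i=\tfrac\beta2(Bm)_i-\theta^2m_i\sum_{j\in\partial i}(1-m_j^2)+O\Big(\theta^3\sum_{j\in\partial i}(|m_i|+|m_j|)\Big). \tag{8}$$

The hypotheses give $\|Av-c\bar v\mathbf 1\|_1=O(\sqrt c)$ for all $v\in[-1,1]^n$. Taking $v_j=1-m_j^2$ turns the middle term into $-bm_i$, with average error $O(c^{-1/2})$. The last term has average $O(\theta^3c)=O(c^{-1/2})$. ∎

In the block model put $X=(A-\mathbb EA)/\sqrt c$. Bernstein's inequality and a union bound over pairs of sign vectors give $\|X\|_\square=O(1)$ whp. Also $\|d-c\mathbf 1\|^2\le2c$ and $\bar d=c+o(1)$ whp.

Let $\Pi$ be the projection orthogonal to $\mathbf 1$, and let $\hat M_{ij}=M_{\tau_i\tau_j}/n$. Since $B\mathbf 1=0$, we have $B=\Pi A\Pi-(\Pi d)(\Pi d)^T/2|\mathcal E|$. Therefore whp

$$\|B/\sqrt c-Y(X)\|_{\rm op}=O(c^{-1/2}),\qquad Y(X):=\Pi X\Pi+\hat M . \tag{9}$$

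In particular, Lemma 4 applies.

We next replace $X$ by $W$. Comparing sparse graphs with Gaussian matrices in this way follows Dembo, Montanari and Sen [14], and the proof is Lindeberg's argument [15].

**Lemma 5.** *Let*

$$F(X)=\min_\mu\max_\nu\Big(r_{\mu\nu}+\frac1n\sum_{i,j}C^{\mu\nu}_{ij}X_{ij}\Big),$$

*where the coefficients are deterministic, $|C^{\mu\nu}_{ij}|\le L$, and each index takes at most $e^{Ln}$ values. Then whp $|F(X)-F(W)|=O(c^{-1/6})$, with a constant depending only on $L$ and $M$.*

*Proof.* The diagonal entries contribute $o(1)$. In $nF$, replace the maximum and then the minimum by their log-sum-exp approximations with parameter $T\ge1$. The error is $O(n/T)$. The second and third derivatives of the result in any one entry are $O(T)$ and $O(T^2)$.

The off-diagonal entries of $X$ and $W$ have mean zero. Their variances differ by $O(1/(n\sqrt c))$, and their third absolute moments are $O(1/(n\sqrt c))$. Swapping the entries one at a time gives

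$$|\mathbb EF(X)-\mathbb EF(W)|=O(1/T+T^2/\sqrt c).$$

Take $T=c^{1/6}$. Both variances are $O(1/n)$ by the Efron–Stein inequality. ∎

### F. Classifying the fixed points

We prove Theorem 2(a) and (c). Theorem 1(a) is the case $M=0$.

*The solutions of (2).* Each $\varphi_a$ has the sign of $\zeta_a$, and $|\varphi_a|<|\zeta_a|$ unless both vanish. If all $\zeta_a$ vanish, then $\sigma^2=\kappa^2\mathbb E\tanh^2(\sigma G)$ forces $\sigma=0$. Otherwise, multiplying the first equation of (2) by $p_a\varphi_a$ and summing gives (3).

For two symmetric groups, $\bar\varphi$ has the sign of $\zeta_1+\zeta_2=-2\kappa^2(1-q)\bar\varphi$. Thus $\bar\varphi=0$, and (2) becomes

$$\zeta=\kappa\lambda\,U(\zeta,\sigma^2),\qquad\sigma^2=\kappa^2\,\mathbb E\tanh^2(\zeta+\sigma G),$$

where $U(\zeta,v)=\mathbb E\tanh(\zeta+\sqrt vG)$.

Let $\zeta>0$. The right side of the second equation increases with $\zeta$. Its derivative in $\sigma^2$ is $\kappa^2\mathbb E[\operatorname{sech}^4-2\tanh^2\operatorname{sech}^2]<1$. So that equation has a unique root $\sigma^2(\zeta)>0$, which increases with $\zeta$ and tends to $0$ as $\zeta\to0$.

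The function $\partial_\zeta U$ is a Gaussian smoothing of $\operatorname{sech}^2$, so it strictly decreases for $\zeta>0$. Hence $U/\zeta$ strictly decreases in $\zeta$, and $\partial_vU=\frac12\partial_\zeta^2U\le0$. It follows that $U(\zeta,\sigma^2(\zeta))/\zeta$ strictly decreases from $1$ to $0$. There is therefore exactly one positive solution when $\kappa\lambda>1$.

*The Gaussian model.* Let $Y=Y(W)$, whose operator norm is bounded whp, and suppose $\operatorname{Res}_Y(z)\le\varepsilon$. Replace $z$ by $\kappa Ym-bm$. This moves $z$ by at most $\varepsilon$ in $\|\cdot\|_1$, and moves $m$ by at most $\sqrt{2\varepsilon}$ in $\|\cdot\|$. The new $z$ is an $O(\sqrt\varepsilon)$-solution in the sense of Theorem 3, with

$$w=\bar m\mathbf 1,\qquad h=\kappa\hat Mm-\big(b\bar m+\kappa\overline{Wf}\big)\mathbf 1 .$$

These data depend on $W$ and $z$ only through $k+1$ bounded numbers. Round those numbers to a fine grid, and apply Theorem 3(a) with labels $\tau_i$ at every grid point.

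We conclude that $z-h$ is approximately $N(0,\kappa^2\|f\|^2)$ within each group, with an error that vanishes as $\varepsilon\to0$. Since $\|z-h\|$ is bounded, its mean also tends to zero. That mean equals $\kappa\overline{Wf}+O(\sqrt\varepsilon)$, so this term drops out of $h$. The group values of $h$, together with $\sigma=\kappa\|f\|$, thus solve (2) approximately. By compactness they are close to an exact solution.

In the setting of (c), suppose that $z$ is close to a nonzero solution. Then one of $\pm z$ is an approximate TAP solution with $w=0$ and the deterministic field $(\zeta,-\zeta)$. Theorem 3(b) shows that any two such $z$ are close up to sign.

*The sparse model.* Let $\mathcal X$ consist of those $z\in(\varepsilon'\mathbb Z)^n$ with $\|z\|_1\le C$ whose empirical law is at distance at least $\delta/2$ from every solution of (2). Here $C$ exceeds the bound in Lemma 4 by one. This set has $e^{O(n)}$ elements. We have just shown that whp

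$$\min_{z\in\mathcal X}\operatorname{Res}_{Y(W)}(z)\ge\varepsilon ,$$

with $\varepsilon>0$ independent of $\varepsilon'$.

The residual is a maximum over sign vectors $v$ of affine functions of the matrix. Their coefficients are bounded, because $\Pi v$ and $\Pi m$ lie in $[-2,2]^n$. By Lemma 5, the same minimum for $Y(X)$ is at least $\varepsilon/2$ when $c$ is large.

A fixed point violating Theorem 2(a) would round to a point of $\mathcal X$. By Lemma 4, (9) and $\|Y(X)\|_\square=O(1)$, that point has residual $O(\varepsilon'+c^{-1/2})$. This is a contradiction if first $\varepsilon'$ is small and then $c$ is large.

The accuracy in (c) follows by applying (a) with a smaller $\delta$, since $\sigma>0$. For the last assertion of (c), repeat the argument with the sum of two residuals. Minimize over pairs of grid points that both have polarization at least $\delta/2$ and satisfy $\min_\pm\|m\pm m'\|\ge\delta/2$. ∎

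### G. Existence of the retrieval state

We prove Theorem 2(b). For $\pm1$ spins $s,s'$, let $\phi(m,m')$ be the maximum of $\frac\beta2\mathbb Ess'$ minus their mutual information, over joint laws with means $m,m'$. Put $\mathcal I(m)=\int_0^m\operatorname{artanh}$. The Bethe functional is

$$\mathcal B(m)=\sum_{ij\in\mathcal E}\phi(m_i,m_j)-\sum_i\mathcal I(m_i)-\frac{\beta\,(\sum_id_im_i)^2}{8|\mathcal E|}.$$

Its interior critical points are the fixed points of (1) [16]. Indeed, $\partial\phi/\partial m_i=u_{j\to i}$, where the two messages on the edge are determined from $z_i,z_j$ by the second equation of (1). These derivatives are bounded, while $\mathcal I'$ diverges at $\pm1$. So a maximizer of $\mathcal B$ on $[-1,1]^n$ is interior, and is a fixed point.

Integrating (7) and using (9) gives, uniformly in $m$,

$$\frac{\mathcal B(m)-\mathcal B(0)}n=\mathcal T_{Y(X)}(m)+O(c^{-1/2}),$$

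where

$$\mathcal T_Y(m)=\frac\kappa2\langle m,Ym\rangle-\overline{\mathcal I(m)}-\frac{\kappa^2}2\|m\|^2+\frac{\kappa^2}4\|m\|^4 .$$

Now take $Y=Y(W)$. Since $\kappa\lambda>1$, we have $\lambda>1$. Let $v$ be a top eigenvector of $\hat M$ with $\|v\|=1$. It is constant on groups. Put $\xi=(\lambda+\lambda^{-1}-W)^{-1}v$.

By orthogonal invariance, $\xi$ is a multiple of $v$ plus a uniformly oriented vector of bounded norm orthogonal to $v$. The semicircle law gives $\langle v,\xi\rangle\to1/\lambda$. Hence $Y\xi=(\lambda+\lambda^{-1})\xi+o(1)$. The quadratic part of $\mathcal T_Y$ in the direction $\xi$ therefore has limiting coefficient

$$\tfrac12\big(\kappa(\lambda+\lambda^{-1})-1-\kappa^2\big)=\tfrac12(\kappa\lambda-1)(1-\kappa/\lambda)>0 .$$

Truncating the entries of $\xi$ at a large constant changes it arbitrarily little in norm. A small multiple of the truncated vector then gives $\max\mathcal T_Y\ge a_3$ whp, for a constant $a_3>0$.

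On the other hand, $\mathcal T_Y(m)\le C\|m\|^2\le a_3/2$ whenever $\|m\|^2\le q_0:=a_3/2C$. Discretize $m$ and apply Lemma 5 to the unrestricted and restricted maxima. For large $c$, the maximizer of $\mathcal B$ has polarization above $q_0$. ∎

## Appendix A: The determinant

We prove Lemma 2. The limiting value of the determinant is the one used in [2].

Suppose first that $D$ is deterministic and that the empirical law of its entries converges to $\nu$. By Voiculescu's theorem [17], $(D,W)$ converges in joint moments to a pair consisting of a variable with law $\nu$ and a free standard semicircular variable.

We use the Fock space model of this pair. On $\bigoplus_{j\ge1}L^2(\nu)^{\otimes j}$, let $D$ multiply the first tensor factor by its coordinate, and let $\ell v=1\otimes v$. The semicircular variable is $\ell+\ell^*$. The trace on the algebra generated by it and $D$ is $\operatorname{Tr}(\cdot)=(1,\,\cdot\,1)$, with $1\in L^2(\nu)$.

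Put $Q=D^{1/2}\ell D^{1/2}$. Then $\|Q\|\le1$, $Q^*1=0$ and $Q^*Q=\bar DD$. The limit of $H$ therefore factors as

$$H_t=(1-tQ^*)(1-tQ)\succeq(1-t)^2\ge\eta^2 .$$

Moreover $H_t^{-1}1=\sum_{j\ge0}t^jQ^j1$, and the terms lie in different summands. So

$$\operatorname{Tr}H_t^{-1}=1,\qquad\operatorname{Tr}DH_t^{-1}=\bar D,\qquad\operatorname{Tr}H_t^{-2}\le\frac1{1-t^2}\le\frac1\eta .$$

Since $t\,\partial_tH_t=H_t-1+t^2\bar DD$, we obtain $\partial_t\operatorname{Tr}\log H_t=t\bar D^2$. Hence $\operatorname{Tr}\log H_t=t^2\bar D^2/2$. All three inequalities of the lemma thus hold in the limit, with room to spare.

The event $\|W\|_{\rm op}\le3$ fails with exponentially small probability. On this event, each of the three statistics equals $\frac1n\operatorname{tr}\psi(H)$ for a bounded Lipschitz function $\psi$. By passing to subsequences, the bounds on their expectations hold uniformly over deterministic $D$.

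Each statistic is $O(n^{-1/2})$-Lipschitz in the Frobenius norm of $W$. By Gaussian concentration, a deviation of fixed size has probability $e^{-\Omega(n^2)}$. A union bound over an operator-norm net for $D^{1/2}$, of size $e^{O(n)}$, covers all $D$ at once. ∎

## Appendix B: Exact uniqueness on random regular graphs

We prove Theorem 1(b). The first step transfers Theorem 1(a) by rewiring, as in [14].

*Coupling.* Sections III E and III F apply unchanged to the multigraph with independent Poisson$(c/n)$ edge multiplicities and loops at half that rate. Given its degrees $d_i$, this multigraph is a configuration model.

Start from a configuration model with degrees $\min(d_i,c)$, deleting one half-edge if parity requires it. We grow it once to the degrees $d_i$ and once to the constant degree $c$. Each takes $O(n\sqrt c)$ steps of the following kind.

Given $N$ matched half-edges, add two new ones at prescribed nodes $i$ and $j$. With probability $1/(N+1)$, join them to each other. Otherwise, choose a uniformly random oriented edge $(k,l)$ and replace it by $ik$ and $lj$. The matching remains uniform.

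Fix sign vectors $u,v$, and let $\hat u,\hat v$ be their current degree-weighted means. Put $\Xi=v^TBu=v^TAu-N\hat u\hat v$. In one step, $N\hat u\hat v$ changes by

$$(v_i+v_j)\hat u+(u_i+u_j)\hat v-2\hat u\hat v+O(1/N).$$

The expected change in $v^TAu$ is the same expression minus $2\Xi/N$. Thus $N\Xi$ has drift $O(1)$ per step and increments $O(N)$.

Apply Azuma's inequality and a union bound over $u,v$. Whp, each final modularity matrix is within $O(c^{1/4})$ in $\|\cdot\|_\square$ of the initial one multiplied by $N_{\rm initial}/N_{\rm final}$. Both values of $N_{\rm final}$ are $(c+o(1))n$. Together with (9), this gives

$$\|B_{\rm reg}/\sqrt c-Y(X)\|_\square=O(c^{-1/4}).$$

The lower bound on residuals in Section III F therefore holds for $B_{\rm reg}$. It survives conditioning on simplicity, an event whose probability is bounded away from zero. By Lemma 4, for any $\delta>0$ and large $c$, whp all fixed points on the random regular graph have $\|m\|^2\le\delta$.

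*Small fixed points vanish.* Friedman's theorem [18] states that whp all nontrivial adjacency eigenvalues have modulus at most $2\sqrt{c-1}+o(1)$. So $\|B\|_{\rm op}\le2\sqrt c$. Writing $m^2$ for the vector $(m_i^2)$, it follows that

$$\langle m^2,Am^2\rangle\le c\|m\|^4+2\sqrt c\,\|m\|^2 .$$

Multiply (8) by $m_i$, average over $i$, and use $m_iz_i\ge m_i^2$. This gives

$$(1-\kappa)^2\|m\|^2\le\kappa^2\|m\|^4+O(c^{-1/2})\|m\|^2 .$$

With $\delta=(1-\kappa)^2/2$ and $c$ large, this forces $m=0$. The bound $|t_i|+|t_j|\le2(|m_i|+|m_j|)$ from Lemma 4 then shows that every message vanishes. ∎

## Appendix C: Beyond the critical temperature

Fix $\kappa>1$, take $w=0$, and let the field be a small constant $h>0$. The TAP solutions are the critical points of $\mathcal T_W(m)+h\bar m$. Since $\mathcal I(m)\ge m^2/2$ and $\|W\|_{\rm op}\le2+o(1)$ whp, this function is at most

$$h\|m\|-\tfrac12\big((\kappa-1)^2-o(1)\big)\|m\|^2+\tfrac14\kappa^2\|m\|^4 .$$

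It vanishes at $m=0$. For small $h$, it is negative on the sphere $\|m\|=4h/(\kappa-1)^2$. It therefore has a local maximum inside that sphere, which is an exact solution with $q=\|m\|^2=O(h^2)$. For such $q$,

$$\mathbb E\tanh^2(h+\kappa\sqrt q\,G)=h^2+\kappa^2q-O(h^4)\ge q+h^2/2 .$$

The conclusion of Theorem 3(a) would make the left side equal to $q+O(\delta)$. So that conclusion fails when $\delta$ is small compared with $h^2$.
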